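\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\begin{document}

\begin{center}
{\bf Sharp frequentist coverage guarantees for Bayesian credible intervals in lower bounded problems with a pivot}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
For a lower bounded parametric function with a linear pivot and the truncated right Haar prior, Marchand and Strawderman (2013) gave a class of $1-\alpha$ credible intervals with frequentist coverage at least $\frac{1-\alpha}{1+\alpha}$. The bound $1-\frac{3\alpha}{2}$ is known under logconcavity. We show that the first bound is attained by every member of their class, and that another credible interval has coverage at least $(1-\alpha)(1-\frac{\alpha}{2})>1-\frac{3\alpha}{2}$ whatever the shape of the pivotal density. This is the best possible guarantee for spending functions which depend only on the pivotal distribution and the standardized estimate, and which tend to $\frac{\alpha}{2}$ far from the boundary. We then allow arbitrary spending functions in a fixed location family with a positive logconcave density. Suppose that the lower limit must be at least the classical one once the latter reaches $k$ times the length of the classical interval, where $k>0$ is not an integer. The smallest possible maximal non-coverage is then asymptotic to $(1+\frac{1}{2\lceil k\rceil})\,\alpha$ as $\alpha\to0$.
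}

\section{Introduction}

Under a right Haar prior, credible intervals built from an invariant pivot have exact frequentist coverage. This agreement is lost when the prior is truncated to respect a constraint $\tau(\theta)\ge0$, and one would like to know how much of it can be saved. For a nonnegative normal mean, Roe and Woodroofe (2000, known variance) and Zhang and Woodroofe (2003, unknown variance) proved that the $1-\alpha$ HPD interval has coverage at least $\frac{1-\alpha}{1+\alpha}$. Marchand and Strawderman (MS 2006) extended this to symmetric unimodal pivots. Marchand and Strawderman (MS 2013) then removed all shape conditions. They did so by treating the {\it spending function}, which divides the posterior probability $\alpha$ between the two tails, as something to be chosen.

Better bounds have required more structure. In symmetric logconcave location families, Marchand et al.\ (2008) placed the minimal coverage of the HPD interval between $1-\frac{3\alpha}{2}$ and $1-\frac{3\alpha}{2}+\frac{\alpha^2}{1+\alpha}$. Ghashim, Marchand and Strawderman (2016) obtained $1-\frac{3\alpha}{2}$ for suitable spending functions without symmetry, still assuming logconcavity, with applications to a normal mean with known variance and to scale parameters. Duisters and Schmidt-Hieber (2020) met the same constant for certain spike-and-slab priors under tail conditions. The upper bounds on coverage in this literature concern particular procedures. We are not aware of a published result on the best that a spending function can do.

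We study that question here, keeping the prior fixed and the credibility exactly $1-\alpha$. Some requirement of two-sidedness is needed, since the one-sided credible interval $[0,u(x)]$ always has coverage at least $1-\alpha$. We ask that, far from the boundary, the interval behave like the classical equal-tailed one. The findings are as follows.

\begin{enumerate}
\item[(i)] Throughout the framework of MS (2013), the credible interval whose lower limit is the classical one, truncated at $0$, has coverage at least $(1-\alpha)(1-\frac\alpha2)$ (Theorem \ref{free}). No symmetry, unimodality or logconcavity is needed.

\item[(ii)] This guarantee cannot be improved by a spending function that uses only the pivotal distribution and the standardized estimate and tends to $\frac\alpha2$. The guarantee $\frac{1-\alpha}{1+\alpha}$ cannot be improved for any member of the class of MS (2013). Both statements hold even among location-scale families sharing a given pivotal distribution, such as the normal (Theorem \ref{sharp}).

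\item[(iii)] In each logconcave location family and for $\alpha\le\frac14$, the best minimal coverage is exactly $\frac{1-\alpha/2}{1+\alpha}$ among intervals whose lower limit is never below the classical one and is positive precisely beyond a threshold (Theorem \ref{logconcave}).

\item[(iv)] In any location family, coverage arbitrarily close to $1-\alpha$ can be obtained by postponing agreement with the classical lower limit (Theorem \ref{steps}). For positive logconcave densities we find the exact first-order price as $\alpha\to0$, over all spending functions. As the permitted delay grows, the optimal non-coverage falls through the values $\frac32\alpha,\frac54\alpha,\frac76\alpha,\ldots$, with one step for each length of the classical interval (Theorem \ref{staircase}).
\end{enumerate}

Section 2 contains the assumptions and a representation of credible intervals. The procedures are constructed in Section 3, and the coverage results are proved in Section 4. Section 5 gives applications.

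\section{Definitions and preliminary results}

\subsection{Assumptions, pivot and prior}

We use the framework of MS (2013) through the following property. It follows from their invariance assumptions when $\pi_H$ is the right Haar measure (MS 2006, Corollary 1).

\begin{assumption}\label{A}
There are statistics $a_1(X)$ and $a_2(X)>0$, and a prior $\pi_H$, such that
$$Z=\frac{\tau(\theta)-a_1(X)}{a_2(X)}$$
has the same cdf $G$, with Lebesgue density $g_0$, given any $\theta$ and, under $\pi_H$, given any $x$. The constraint is $\tau(\theta)\ge0$, and the prior used for inference is $\pi_0=\pi_H\,\mathbb I_{[0,\infty)}(\tau(\theta))$.
\end{assumption}

Two special cases will recur. In a {\it location family}, $X$ has density $g_0(\theta-x)$, and $\tau(\theta)=\theta$, $a_1(x)=x$, $a_2=1$, $\pi_H=1$. In a {\it location-scale family}, $(X_1,X_2)=(\theta_1+\theta_2W_1,\theta_2W_2)$, where $(W_1,W_2)$ has a known density on $\mathbb R\times(0,\infty)$, and $\tau(\theta)=\theta_1$, $a_1=X_1$, $a_2=X_2$, $\pi_H=1/\theta_2$.

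\subsection{Spending functions on the probability scale}

Let $Q(v)=\inf\{z:G(z)\ge v\}$, and set
$$t(x)=\frac{a_1(x)}{a_2(x)},\qquad s(x)=G(-t(x)),\qquad S=s(X),\qquad U=G(Z).$$
Whenever $\tau(\theta)\ge0$, the variable $U$ is uniform on $(0,1)$ under $P_\theta$, and
\begin{equation}\label{SU}
S=G\Big(Z-\frac{\tau(\theta)}{a_2(X)}\Big)\le U .
\end{equation}
In particular $S<1$ almost surely, and we disregard those $x$ with $s(x)=1$. The next lemma is essentially Lemma 2 of MS (2013), in a form suited to our purposes.

\begin{lemma}\label{rep}
Under Assumption \ref{A}, let $L$ and $R$ be measurable functions of $x$ with
\begin{equation}\label{LR}
s\le L\le s+\alpha(1-s),\qquad R=L+(1-\alpha)(1-s).
\end{equation}
Then the bounds $l=\max\{0,a_1+a_2Q(L)\}$ and $u=a_1+a_2Q(R)$ define an interval of credibility $1-\alpha$ under $\pi_0$. Its spending function, the posterior probability above $u$, is $\alpha(x)=\frac{1-R(x)}{1-s(x)}$, and its frequentist coverage is
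\begin{equation}\label{cov}
C(\theta)=P_\theta\{L(X)\le U\le R(X)\}.
\end{equation}
Conversely, for any interval $[l,u]$ with $l\ge0$ and credibility $1-\alpha$, the functions $L=G(\frac{l-a_1}{a_2})$ and $R=G(\frac{u-a_1}{a_2})$ satisfy (\ref{LR}), and coverage implies $L\le U\le R$.
\end{lemma}
\noindent{\bf Proof.} Under $\pi_H$, the posterior law of $U$ is uniform on $(0,1)$. The constraint reads $Z\ge-t(x)$, so under $\pi_0$ that law is uniform on $[s(x),1]$. Since $G$ is continuous, $Q$ is strictly increasing and $Z=Q(U)$ almost surely. Hence $\tau(\theta)\in[l,u]$ is almost surely equivalent to $L\le U\le R$. The converse follows from the same posterior law and the monotonicity of $G$. \qed

\medskip
We will often use the following consequence of (\ref{LR}):
\begin{equation}\label{Rlow}
R\ge1-\alpha(1-s)\ge1-\alpha,\qquad\mbox{and }R=1-\alpha(1-s)\mbox{ when }l=0 .
\end{equation}

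\begin{definition}\label{rule}
A credible interval is given by a {\em pivotal rule} if $L(x)=\lambda(s(x))$ for a Borel function $\lambda$ on $[0,1)$. The function $\lambda$ may depend on $G$, but on no other feature of the model. We then write $\rho(s)=\lambda(s)+(1-\alpha)(1-s)$.
\end{definition}

Far from the boundary, $s(x)$ is near $0$. The condition $\lambda(0+)=\beta$ says that the interval then merges with the classical interval having tail probabilities $\beta$ and $\alpha-\beta$. For $\beta=\frac\alpha2$, it says that $\alpha(x)\to\frac\alpha2$. The $G$-equal-tails spending function of MS (2013), which gives the HPD interval when $g_0$ is symmetric and unimodal, is the pivotal rule $\lambda(s)=\max\{s,\frac\alpha2+\frac{1-\alpha}{2}s\}$.

\subsection{Checklist}

\begin{itemize}\setlength{\itemsep}{0pt}
\item $G$, $\bar G=1-G$, $g_0$, $Q$: cdf, survival function, density and quantile function of $Z$
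\item $t(x)=a_1(x)/a_2(x)$: the standardized estimate
\item $s(x)=G(-t(x))$, $S=s(X)$, $U=G(Z)$
\item $L,R$: the limits of a credible interval on the probability scale
\item $l_0(x)=a_1(x)+a_2(x)Q(\frac\alpha2)$: the classical lower limit
\item $D=Q(1-\frac\alpha2)-Q(\frac\alpha2)$: the length of the classical interval when $a_2=1$
\item $p=\frac{\alpha}{1+\alpha}$, $\;c=\frac{3\alpha}{2(1+\alpha)}$
\item $|A|$: Lebesgue measure of $A$
\end{itemize}

\section{Bayesian credible intervals: three constructions}

\begin{enumerate}
\item[{\bf(A)}] (Moving the threshold) For $b\in(0,\alpha]$, let $\mathcal C_b$ be the class of credible intervals such that
\begin{equation}\label{class}
L=s\ \mbox{ when }s\ge b,\qquad \alpha b+(1-\alpha)s\le L\le b\ \mbox{ when }s<b .
\end{equation}
Here $L$ may otherwise depend on $x$ and on the model in any way. Substituting $\alpha(x)=\frac{1-R}{1-s}$ shows that the class in Theorem 1 of MS (2013) is $\mathcal C_p$. We single out the member $I_\beta$ of $\mathcal C_\beta$ given by
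$$\lambda(s)=\max\{s,\beta\}.$$
The interval $I_{\alpha/2}$ has lower limit $\max\{0,l_0(x)\}$, and its upper limit is chosen to make the credibility $1-\alpha$.

\item[{\bf(B)}] (A rule for logconcave densities) For $\alpha\le\frac14$, let $I^*$ be given by
$$\lambda^*(s)=\max\Big\{s,\ \frac\alpha2,\ \alpha c+(1-\alpha)s\Big\}.$$
It satisfies $\lambda^*(0)=\frac\alpha2$, and $\lambda^*(s)=s$ if and only if $s\ge c$.

\item[{\bf(C)}] (Raising the lower limit in steps) Suppose that $a_2=1$. Fix an integer $n\ge1$, let $\delta=\frac{\alpha}{2n}$, and take $0<\eta\le\delta$. Set
$$t_j=-Q(\eta)+(j-1)\{Q(1-\tfrac\alpha2)-Q(\delta)\},\qquad j=1,\ldots,n,$$
and let $d(t)=\delta\max\{1,\#\{j:t_j\le t\}\}$. The interval $I_{n,\eta}$ is given by
$$L(x)=\max\{s(x),d(t(x))\}.$$
Its lower limit equals $l_0(x)$ whenever $t(x)\ge t_n$.
\end{enumerate}

All three constructions satisfy (\ref{LR}), and so have credibility exactly $1-\alpha$.

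\section{Frequentist coverage properties}

\subsection{No condition on the shape of the pivot}

\begin{theorem}\label{free}
Under Assumption \ref{A}, every member of $\mathcal C_b$ satisfies
$$C(\theta)\ge(1-\alpha)(1-b)\quad\mbox{whenever }\tau(\theta)\ge0 .$$
In particular, $I_{\alpha/2}$ has coverage at least $(1-\alpha)(1-\frac\alpha2)=1-\frac{3\alpha}{2}+\frac{\alpha^2}{2}$.
\end{theorem}
\noindent{\bf Proof.} By (\ref{class}) we have $L\le\max\{s,b\}$ and $R\ge1-\alpha(1-b)$ for all $x$. Since $S\le U$, coverage occurs whenever $b\le U\le1-\alpha(1-b)$. This event has probability $(1-\alpha)(1-b)$. \qed

\begin{remark}
This inclusion argument is the one used by MS (2013) for $b=p$, and a bound of the same product form appears for HPD intervals in Theorem 2 of MS (2006). The new observation is that the threshold $p$, inherited from the HPD interval, can be lowered to $\frac\alpha2$ without changing the behaviour far from the boundary. The next theorem shows that this choice is optimal.
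\end{remark}

The converse rests on the fact that, apart from the uniformity of $U$ and the inequality (\ref{SU}), the joint law of $S$ and $U$ is essentially arbitrary. Let $\Delta=\{(s,v):0<s<v<1\}$, and for $B\subset\Delta$ write $B_v=\{s:(s,v)\in B\}$.

\begin{lemma}\label{realize}
Let $g_0$ be continuous and positive on $\mathbb R$, and let $B\subset\Delta$ be a Borel set. There is a location-scale family with pivotal cdf $G$ in which, at $\theta=(1,1)$, we have $(S,U)\in B$ almost surely on the event $\{|B_U|>0\}$.
\end{lemma}
\noindent{\bf Proof.} Let $U'$ be uniform on $(0,1)$. Given $U'=v$, let $S'$ be uniform on $B_v$ if $|B_v|>0$, and uniform on $(0,v)$ otherwise. The pair $(S',U')$ has a density on $\Delta$. Put
$$W_2=\frac{1}{Q(U')-Q(S')},\qquad W_1=-Q(U')\,W_2 .$$
This map is a $C^1$ diffeomorphism of $\Delta$ onto $\mathbb R\times(0,\infty)$, so $(W_1,W_2)$ has a density. In the resulting family, $Z=-W_1/W_2=Q(U')$ has cdf $G$, and $U=U'$. At $\theta=(1,1)$, (\ref{SU}) gives $S=G(Z-1/W_2)=S'$. \qed

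\begin{theorem}\label{sharp}
Fix $G$ with a continuous positive density on $\mathbb R$, and let $\mathcal M_G$ be the collection of location-scale families with pivotal cdf $G$. Let $b,\beta\in(0,\alpha]$.
\begin{enumerate}
\item[(a)] There is a family in $\mathcal M_G$ in which every member of $\mathcal C_b$ has minimal coverage exactly $(1-\alpha)(1-b)$. For the class of MS (2013), this value is $\frac{1-\alpha}{1+\alpha}$.
\item[(b)] For every pivotal rule with $\liminf_{s\downarrow0}\lambda(s)\ge\beta$, there is a family in $\mathcal M_G$ in which the minimal coverage is at most $(1-\alpha)(1-\beta)$. Hence $I_\beta$ is maximin among these rules.
\item[(c)] A continuous pivotal rule with $\lambda(0)=\beta$ has coverage at least $(1-\alpha)(1-\beta)$ throughout $\mathcal M_G$ if and only if it satisfies (\ref{class}), with $b=\beta$, for all $s\le1-\alpha(1-\beta)$.
\end{enumerate}
\end{theorem}
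\noindent{\bf Proof.}
{\bf(a)} Apply Lemma \ref{realize} to
$$B=\{(s,v)\in\Delta:\ s<b,\ \mbox{ and }\ v<\alpha b+(1-\alpha)s\ \mbox{ or }\ v>b+(1-\alpha)(1-s)\}.$$
By (\ref{class}), no member of $\mathcal C_b$ covers when $(S,U)\in B$. If $v<b$, then $B_v$ contains all $s$ slightly below $v$. If $v>1-\alpha(1-b)$, it contains all $s$ slightly below $b$. The coverage at $(1,1)$ is therefore at most $(1-\alpha)(1-b)$, and Theorem \ref{free} gives equality.

\medskip\noindent
{\bf(b)} Let
$$B=\{(s,v)\in\Delta:v\notin[\lambda(s),\rho(s)]\},\qquad K=\{v\in(0,1):|B_v|=0\}.$$
Lemma \ref{realize} gives a family with coverage at most $|K|$ at $(1,1)$. If $v<\beta$, then $\lambda(s)>v$ for all small $s>0$, so $K\subset[\beta,1)$. By Fubini's theorem, for almost every $s\in(0,\beta)$, almost every point of $K$ lies in $[\lambda(s),\rho(s)]$. Thus $|K|\le(1-\alpha)(1-s)$ for such $s$, and we let $s\uparrow\beta$.

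\medskip\noindent
{\bf(c)} Sufficiency follows as in Theorem \ref{free}, because $S\le1-\alpha(1-\beta)$ on the event used there. For necessity, note that the set $B$ of part (b) is now open. Hence $K$ is relatively closed in $(0,1)$, and
\begin{equation}\label{core}
K=\{v\in(0,1):\lambda(s)\le v\le\rho(s)\mbox{ for all }s\in[0,v]\}.
\end{equation}
Since $K\subset[\beta,1)$, we have $K\subset[\lambda(\beta),\rho(\beta)]$, an interval of length $(1-\alpha)(1-\beta)$. The assumed guarantee forces $|K|\ge(1-\alpha)(1-\beta)$, so $K=[\lambda(\beta),\rho(\beta)]\cap(0,1)$.

Put $v_0=\lambda(\beta)\ge\beta$. Every point of $K$ is at least $v_0$, so (\ref{core}) gives $K\subset[\lambda(v_0),\rho(v_0)]$, and $|K|\le(1-\alpha)(1-v_0)$. It follows that $v_0=\beta$ and $K=[\beta,1-\alpha(1-\beta)]$. Now (\ref{core}) yields $\lambda(s)=s$ for $s\in K$. For $s<\beta$, it yields $\lambda(s)\le\beta$ and $\rho(s)\ge1-\alpha(1-\beta)$. These are the stated conditions. \qed

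\begin{remark}
Part (a) applies to the HPD interval even when the pivot is exactly normal. Thus logconcavity of the pivot alone does not improve on $\frac{1-\alpha}{1+\alpha}$ when $a_2$ is random. Part (a) also shows that, in the full generality of Assumption \ref{A}, the strict inequality stated in MS (2013) should be read as a weak one.
\end{remark}

The two constants are also sharp for location families, if $G$ is allowed to vary.

\begin{example}\label{loc}
{\rm
(a) Let $0<\epsilon<p$. Take the unimodal density equal to $\epsilon$ on $[-p/\epsilon,0)$ and to $1$ on $[0,1-p]$, and let $\theta=1$. Then $S=G(Z-1)$ satisfies $\min\{U,p\}-\epsilon\le S<p$. By (\ref{class}), every member of $\mathcal C_p$ fails to cover when $U<p-\epsilon/\alpha$ and when $U>1-p+\epsilon$. Hence $C(1)\le\frac{1-\alpha}{1+\alpha}+\epsilon+\frac\epsilon\alpha$.

(b) Take $g_0=1$ on $[0,\beta]\cup[1+\beta,2]$, and let $\theta=1$. Then $S=0$ when $U<\beta$, and $S=\beta$ when $U>\beta$. Every pivotal rule with $\lambda(0)\ge\beta$ therefore has $C(1)=\rho(\beta)-\lambda(\beta)=(1-\alpha)(1-\beta)$.
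}
\end{example}

\subsection{Logconcave location families at a fixed level}

If $g_0$ is logconcave, so are $G$ and $\bar G$ (e.g., Bagnoli and Bergstrom, 2005). For $\theta\ge0$, the ratio $G(z-\theta)/G(z)$ is then nondecreasing in $z$, and $\bar G(z+\theta)/\bar G(z)$ is nonincreasing in $z$, wherever they are defined.

\begin{theorem}\label{logconcave}
Consider a location family with logconcave $g_0$, and let $\alpha\le\frac14$.
\begin{enumerate}
\item[(a)] The interval $I^*$ has $C(\theta)\ge1-c=\frac{1-\alpha/2}{1+\alpha}$ for all $\theta\ge0$.
\item[(b)] Suppose that a $1-\alpha$ credible interval has $l(x)\ge l_0(x)$ for all $x$, and that for some $y$ we have $l(x)=0$ if and only if $x\le y$. Then $\inf_{\theta\ge0}C(\theta)\le1-c$.
\end{enumerate}
The interval $I^*$ satisfies the conditions of (b), and so is maximin in that class for each such $g_0$.
\end{theorem}
\noindent{\bf Proof.} We use the identity $c=\frac\alpha2+\alpha(1-c)$.

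\medskip\noindent
{\bf(a)} Fix $\theta\ge0$, and write $S=\phi(U)$, where $\phi(v)=G(Q(v)-\theta)\le v$ is continuous on $(0,1)$. Let $v_0$ be the supremum of those $v$ with $v<\alpha c+(1-\alpha)\phi(v)$. Then $\alpha c\le v_0\le c$ and
\begin{equation}\label{v0}
v_0=\alpha c+(1-\alpha)\,r\,v_0,\qquad\mbox{where }r=\phi(v_0)/v_0\in[0,1].
\end{equation}
The definition of $\lambda^*$ gives $P_\theta(U<L)\le\max\{\frac\alpha2,v_0\}$ and $R\ge1-\alpha(1-c)$. If $v_0\le\frac\alpha2$, the non-coverage is at most $\frac\alpha2+\alpha(1-c)=c$, as required.

Suppose now that $v_0>\frac\alpha2$. On the event $U>R$ we have $U>1-\alpha\ge v_0$, so $S\ge rU$ by logconcavity. By (\ref{Rlow}), this event then implies $1-U<\alpha(1-rU)$. Therefore
$$P_\theta(U>R)\le\frac{\alpha(1-r)}{1-\alpha r}\le\frac{\alpha(1-r)}{1-\alpha}\le\frac{(1-\alpha)(1-r)}{2},$$
where the last step uses $\alpha\le\frac14$. On the other hand, (\ref{v0}) gives
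$$c-v_0=\frac{(1-\alpha)(1-r)\,v_0}{\alpha}\ge\frac{(1-\alpha)(1-r)}{2}.$$
The non-coverage is again at most $v_0+(c-v_0)=c$.

\medskip\noindent
{\bf(b)} Let $\sigma=G(-y)$. Since $C(0)=P_0(X\le y)=1-\sigma$, we may assume that $\sigma<c$. Take $0<q<\alpha(1-\sigma)$, and choose $\theta>0$ with $\bar G(\theta-y)=q$. For $x\le y$,
$$\frac{\bar G(\theta-x)}{\bar G(-x)}\le\frac{\bar G(\theta-y)}{\bar G(-y)}<\alpha .$$
By (\ref{Rlow}), $U>R$ on the event $X\le y$, which has probability $q$. Also, $l\ge l_0$ gives $L\ge\frac\alpha2$, so $U<L$ with probability at least $\frac\alpha2$. Letting $q\uparrow\alpha(1-\sigma)$, we obtain $\inf_\theta C(\theta)\le1-\frac\alpha2-\alpha(1-\sigma)<1-c$. \qed

\begin{remark}
We have $1-c=1-\frac{3\alpha}{2}+\frac{3\alpha^2}{2(1+\alpha)}$. This exceeds the {\em upper} bound of Marchand et al.\ (2008) on the minimal coverage of the HPD interval. For $\alpha\le\frac14$, the interval $I^*$ thus has strictly greater minimal coverage than the HPD interval in every symmetric logconcave location family.
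\end{remark}

\subsection{Location families and arbitrary spending functions}

In a single location family, non-coverage below the lower limit and non-coverage above the upper limit come from observations roughly $D$ apart. This can be exploited by raising $L$ slowly.

\begin{theorem}\label{steps}
Under Assumption \ref{A} with $a_2=1$, and for any $G$, the interval $I_{n,\eta}$ satisfies
$$C(\theta)\ge1-\alpha-\frac{\alpha}{2n}-\eta\quad\mbox{whenever }\tau(\theta)\ge0 .$$
\end{theorem}
\noindent{\bf Proof.} Write $\tau=\tau(\theta)$, so that $t(X)=\tau-Q(U)$, and define $j\in\{1,\ldots,n\}$ by $d(\tau-Q(\delta))=j\delta$. It suffices to show that coverage occurs on the event
$$j\delta\le U\le1-\alpha+(j-1)\delta-\eta ,$$
whose probability is at least $1-\alpha-\delta-\eta$.

On this event $U\ge\delta$, so $d(t(X))\le j\delta\le U$, and hence $L\le U$. If $j=1$, then $U\le R$ by (\ref{Rlow}). If $j\ge2$, then $\tau-Q(\delta)\ge t_j$. As $U\le1-\frac\alpha2$, it follows that
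$$t(X)\ge t_j+Q(\delta)-Q(1-\tfrac\alpha2)=t_{j-1}.$$
Thus $S\le\eta$ and $L\ge(j-1)\delta$, which give $R\ge(j-1)\delta+1-\alpha-\eta\ge U$. \qed

\medskip
The gain is paid for by a delay of about $n-1$ classical lengths before the lower limit becomes the classical one. We now show that, to first order in $\alpha$, no spending function does better. For a location family and $k\ge0$, define
$$e_\alpha(k)=\inf\ \sup_{\theta\ge0}\,\{1-C(\theta)\},$$
where the infimum is over all measurable $1-\alpha$ credible intervals such that
\begin{equation}\label{reach}
l(x)\ge l_0(x)\quad\mbox{whenever }\ l_0(x)\ge kD .
\end{equation}
These intervals may be tailored to $g_0$ and $\alpha$. They need not be monotone or continuous in $x$, nor have a threshold.

\begin{theorem}\label{staircase}
Consider a location family with $g_0$ logconcave and positive on $\mathbb R$. Let $n\ge1$ be an integer. If $n-1<k<n$, or if $n=1$ and $k=0$, then
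$$\lim_{\alpha\to0}\frac{e_\alpha(k)}{\alpha}=1+\frac{1}{2n}.$$
\end{theorem}
\noindent{\bf Proof.} Let $m=Q(\frac12)$ and $\kappa=2g_0(m)$. By logconcavity, $g_0\ge\kappa G$ on $(-\infty,m]$ and $g_0\ge\kappa\bar G$ on $[m,\infty)$. Integrating, we obtain for $0<v\le v'\le\frac12$
\begin{equation}\label{quant}
Q(v')-Q(v)\le\frac1\kappa\log\frac{v'}{v},\qquad Q(1-v)-Q(1-v')\le\frac1\kappa\log\frac{v'}{v}.
\end{equation}
Since $g_0>0$, we also have $Q(\frac\alpha2)\to-\infty$ and $D\to\infty$ as $\alpha\to0$.

\medskip\noindent
{\bf Upper bound.} For $n=1$, use $I_{\alpha/2}$ and Theorem \ref{free}. For $n\ge2$, use $I_{n,\eta}$ with $\eta=\epsilon\alpha$, for a fixed $\epsilon\in(0,\frac1{2n}]$. By (\ref{quant}),
$$l_0(t_n)=(n-1)D+(n-1)\{Q(\tfrac\alpha2)-Q(\delta)\}+Q(\tfrac\alpha2)-Q(\eta)=(n-1)D+O(1).$$
Hence (\ref{reach}) holds for small $\alpha$. Theorem \ref{steps} gives $\limsup e_\alpha(k)/\alpha\le1+\frac1{2n}+\epsilon$, and $\epsilon$ is arbitrary.

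\medskip\noindent
{\bf Lower bound.} The idea is to follow a chain of $n+1$ windows of observations, spaced $D$ apart. In the first window nearly all of $\alpha$ must be spent above the interval, and in the last at least $\frac\alpha2$ lies below it. The resulting errors, about $(n+\frac12)\alpha$ in total, fall on only $n$ windows of parameter values.

Fix $\epsilon\in(0,\frac12)$ and $h>0$. Put $\eta=\epsilon\alpha$, $w=\kappa^{-1}\log(2/\epsilon)$, and
$$A_j=\{x:\ jD-h\le l_0(x)\le jD\},\qquad j=0,\ldots,n .$$
Each $A_j$ is an interval of length $h$, and $A_j=A_{j-1}+D$. For all sufficiently small $\alpha\le\frac14$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(1)] $\frac\alpha2\le s(x)\le\epsilon$ on $A_0$, because $Q(\frac\alpha2)\le-x\le Q(\frac\alpha2)+h$ there;
\item[(2)] $s(x)\le\eta$ on $A_1,\ldots,A_n$, because $-x\le Q(\frac\alpha2)+h-D$ there, while $Q(\eta)\ge Q(\frac\alpha2)-w$ by (\ref{quant});
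\item[(3)] $l_0(x)\ge kD$ on $A_n$, because $k<n$.
\end{enumerate}
Take any credible interval satisfying (\ref{reach}), and let $e=\sup_\theta\{1-C(\theta)\}$. We may assume that $e\le2\alpha$, since otherwise there is nothing to prove.

{\it The first window.} Let $N=\{x\in A_0:l(x)>0\}$. By (1), $g_0(-x)\ge\kappa\alpha/2$ on $A_0$. Therefore
$$2\alpha\ge1-C(0)\ge\int_Ng_0(-x)\,dx\ge\frac{\kappa\alpha}{2}\,|N| ,$$
and $|N|\le4/\kappa$. On $A_0\setminus N$, (\ref{Rlow}) and (1) give $1-R\ge\alpha(1-\epsilon)$. Hence
\begin{equation}\label{first}
\int_{A_0}(1-R)\,dx\ge\alpha(1-\epsilon)(h-4/\kappa).
\end{equation}

{\it The other windows.} We always have $L+1-R=1-(1-\alpha)(1-s)\ge\alpha$. By (3) and (\ref{reach}), $L\ge\frac\alpha2$ on $A_n$. Thus
\begin{equation}\label{others}
\int_{A_j}(L+1-R)\,dx\ge\alpha h\quad(1\le j<n),\qquad\int_{A_n}L\,dx\ge\frac{\alpha h}{2}.
\end{equation}

{\it Linking consecutive windows.} Let $J_-=[Q(\eta),Q(2\alpha)]$ and $J_+=[Q(1-2\alpha),Q(1-\eta)]$. By (\ref{quant}), each has length at most $w$. For $j=1,\ldots,n$, set
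$$\Theta_j=(A_{j-1}+J_+)\cup(A_j+J_-).$$
By (1) and (2), $\Theta_j\subset[0,\infty)$. The two intervals forming $\Theta_j$ have length at most $h+w$, and both contain $A_{j-1}+Q(1-\frac\alpha2)=A_j+Q(\frac\alpha2)$, which has length $h$. So $|\Theta_j|\le h+2w$.

For $x\in A_{j-1}$ we have $R(x)\ge1-\alpha$, and the substitution $v=G(\theta-x)$ gives
$$\int_{\Theta_j}g_0(\theta-x)\,\mathbb I\{\theta>u(x)\}\,d\theta\ \ge\ |\{v\in[1-2\alpha,1-\eta]:v>R(x)\}|\ \ge\ 1-R(x)-\eta .$$
For $x\in A_j$ we have $L(x)\le\alpha+\eta\le2\alpha$ by (2), and similarly
$$\int_{\Theta_j}g_0(\theta-x)\,\mathbb I\{\theta<l(x)\}\,d\theta\ \ge\ |\{v\in[\eta,2\alpha]:v<L(x)\}|\ \ge\ L(x)-\eta .$$
The events $\theta>u(x)$ and $\theta<l(x)$ are disjoint, so Fubini's theorem yields
\begin{equation}\label{link}
e\,(h+2w)\ \ge\ \int_{\Theta_j}\{1-C(\theta)\}\,d\theta\ \ge\ \int_{A_{j-1}}(1-R)\,dx+\int_{A_j}L\,dx-2\eta h .
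\end{equation}

Summing (\ref{link}) over $j=1,\ldots,n$ and using (\ref{first}) and (\ref{others}), we obtain
$$\frac e\alpha\ \ge\ \frac{(1-\epsilon)(h-4/\kappa)+(n-1)h+h/2-2n\epsilon h}{n(h+2w)} .$$
Neither the right side nor the required smallness of $\alpha$ depends on the interval chosen. Letting $\alpha\to0$, then $h\to\infty$, and finally $\epsilon\to0$ gives $\liminf e_\alpha(k)/\alpha\ge(n+\frac12)/n$. \qed

\section{Examples}

The table compares the guarantees. The first two columns of bounds require only Assumption \ref{A}. The last two are for logconcave location families.

\begin{center}
\begin{tabular}{c|cc|cc}
 & MS (2013) & $I_{\alpha/2}$ & Ghashim et al.\ (2016) & $I^*$\\
$1-\alpha$ & $\frac{1-\alpha}{1+\alpha}$ & $(1-\alpha)(1-\frac\alpha2)$ & $1-\frac{3\alpha}{2}$ & $\frac{1-\alpha/2}{1+\alpha}$\\[3pt]\hline
0.80 & 0.667 & 0.720 & 0.700 & 0.750\\
0.90 & 0.818 & 0.855 & 0.850 & 0.864\\
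0.95 & 0.905 & 0.926 & 0.925 & 0.929
\end{tabular}
\end{center}

\begin{enumerate}
\item[(A)] ({\bf normal mean, known variance}) Let $X\sim N(\theta,1)$ with $\theta\ge0$, and let $z=\Phi^{-1}(1-\frac\alpha2)$. Then $l_0(x)=x-z$ and $D=2z$. Suppose that the lower limit is required to be at least $x-z$ for all $x\ge Mz$. By Theorem \ref{staircase}, the best possible maximal non-coverage is asymptotic to $\frac32\alpha$ for $1\le M<3$, to $\frac54\alpha$ for $3<M<5$, to $\frac76\alpha$ for $5<M<7$, and so on.

For a fixed level, take $\alpha=0.05$, $n=2$ and $\eta=0.001$. After rounding, the lower limit of $I_{n,\eta}$ is $\max\{0,x-2.24\}$ for $x<7.29$, and $x-1.96$ thereafter. Theorem \ref{steps} guarantees coverage of at least $0.9365$.

\item[(B)] ({\bf normal mean, unknown variance}) Let $a_1$ be the sample mean and $a_2$ its estimated standard error, so that $G$ is a Student cdf. The interval $I_{\alpha/2}$ has limits
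$$l=\max\{0,a_1+a_2Q(\tfrac\alpha2)\},\qquad u=a_1+a_2\,Q\big(\max\{G(-t),\tfrac\alpha2\}+(1-\alpha)G(t)\big).$$
Its coverage is at least $(1-\alpha)(1-\frac\alpha2)$ for every sample size of two or more. The same bound holds for lower bounded contrasts in linear models and for lower bounded quantiles, as in Examples (C), (E) and (G) of MS (2013).

\item[(C)] ({\bf lower bounded scale parameters}) On the logarithmic scale, Gamma, Weibull and Fisher scale families are location families with positive logconcave densities. Theorems \ref{logconcave}, \ref{steps} and \ref{staircase} all apply.

\item[(D)] ({\bf samples from an arbitrary location or location-scale family}) Conditionally on the maximal invariant, Assumption \ref{A} holds with a pivotal density that may be skewed or multimodal, as happens for Cauchy samples. Theorem \ref{free} applies to each conditional model. The unconditional coverage of $I_{\alpha/2}$ is therefore also at least $(1-\alpha)(1-\frac\alpha2)$.
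\end{enumerate}

\section{Concluding remarks}

For the truncated right Haar prior, the bound $\frac{1-\alpha}{1+\alpha}$ is the exact cost of using the HPD threshold in an arbitrary model. Logconcavity is not needed to reach $1-\frac{3\alpha}{2}$. Among pivotal rules that merge with the classical equal-tailed interval, the best general guarantee is $(1-\alpha)(1-\frac\alpha2)$. In a location family with a positive logconcave density, the constant $\frac32$ is the first term of the sequence $1+\frac1{2n}$, and the later terms can be reached only by delaying agreement with the classical lower limit.

Theorem \ref{sharp} is a worst-case statement over the families sharing a pivot, and does not give the optimum within one particular location-scale family. Theorem \ref{staircase} is asymptotic in $\alpha$. We have not determined $e_\alpha(k)$ for fixed $\alpha$, nor its limiting behaviour at positive integer values of $k$.

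\section*{References}
{\small
\noindent Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. {\it Economic Theory}, {\bf 26}, 445--469.

\medskip\noindent
Duisters, K. and Schmidt-Hieber, J. (2020). On frequentist coverage of Bayesian credible sets for estimation of the mean under constraints. arXiv:2003.04406.

\medskip\noindent
Ghashim, E., Marchand, \'E. and Strawderman, W.E. (2016). On a better lower bound for the frequentist probability of coverage of Bayesian credible intervals in restricted parameter spaces. {\it Statistical Methodology}, {\bf 31}, 43--57.

\medskip\noindent
Marchand, \'E. and Strawderman, W.E. (2006). On the behavior of Bayesian credible intervals for some restricted parameter space problems. {\it IMS Lecture Notes--Monograph Series}, {\bf 50}, 112--126.

\medskip\noindent
Marchand, \'E. and Strawderman, W.E. (2013). On Bayesian credible sets, restricted parameter spaces and frequentist coverage. {\it Electronic Journal of Statistics}, {\bf 7}, 1419--1431. (Numbering follows arXiv:1208.0028.)

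\medskip\noindent
Marchand, \'E., Strawderman, W.E., Bosa, K. and Lmoudden, A. (2008). On the frequentist coverage of Bayesian credible intervals for lower bounded means. {\it Electronic Journal of Statistics}, {\bf 2}, 1028--1042.

\medskip\noindent
Roe, B. and Woodroofe, M. (2000). Setting confidence belts. {\it Physical Review D}, {\bf 63}, 013009.

\medskip\noindent
Zhang, T. and Woodroofe, M. (2003). Credible and confidence sets for restricted parameter spaces. {\it Journal of Statistical Planning and Inference}, {\bf 115}, 479--490.
}

\end{document}
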